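\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1 \rangle}

\begin{document}

\title{Compressed Sensing with Training Data Competes with Every Semidefinite Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
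Most tractable methods for an under-determined system $Ax=b$ minimize a regularizer that is given by a linear or semidefinite program and is designed for the signals at hand. Learning the regularizer from training data is usually a non-convex problem, with global guarantees only for special models such as sparsity in a dictionary.

We give one polynomial time learner that competes with all semidefinite regularizers of polynomial size, on every distribution of signals. If any of them recovers the signals from $m_0$ Gaussian measurements, the learner reaches mean squared error $O(m_0 \log n/m^{1-\delta})$ from $m$ measurements, for any fixed $\delta>0$. This follows from an oracle inequality that only assumes bounded signals. Under standard cryptographic assumptions, no polynomial time learner achieves an exponent better than $1/m$. For sparse solutions without small entries, unsolved easy training problems suffice to solve hard ones exactly.
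\end{abstract}

\section{Introduction}

The task in compressed sensing is to reconstruct $x \in \real^n$ from $b = Ax$, where $A \in \real^{m \times n}$ has few rows. Most tractable methods solve
\begin{equation}
  \min_{x' \in \real^n} R(x') \quad \text{subject to} \quad Ax' = b
  \label{eq:reg}
\end{equation}
for a convex regularizer $R$, such as the $\ell_1$-norm of the coefficients in a dictionary, total variation or the nuclear norm. These are linear or semidefinite programs, and for Gaussian $A$ their performance is governed by Gaussian widths \cite{CRPW}. This theory applies once somebody has found the right $R$.

Welper \cite{W21} proposed to extract this knowledge from related training problems. In his model, solutions have the form $x = Xz$ with sparse $z$ and an unknown sparse random matrix $X$ with at most about $\sqrt n$ columns. He solves the easy training problems by $\ell_1$-minimization, identifies $X$ by the factorization method of \cite{SWW}, and then uses $X$ for hard problems. The sequel \cite{W23} iterates this along a curriculum. He also points out that identifying $X$ is more than one needs \cite[Remark 2.4]{W21} and suggests looking for richer data models.

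This raises a general question. \emph{If some tractable convex program solves a class of problems, is training data enough to solve them, without knowing the program or even its type?} We show that it is. For every distribution on the unit ball and Gaussian $A$, our decoder satisfies
\begin{equation}
  \E\|\hat x - x\|^2 \le C \inf_K \left\{ \E \dist(x,K)^2 + \frac{(1+w(K)^2)\log p}{m^{1-\delta}} \right\}.
  \label{eq:intro}
\end{equation}
The infimum runs over all compact symmetric convex sets described by semidefinite programs of size $p$, and $w$ is the Gaussian width. Time and sample size are $(np^{1/\delta})^{O(1)}$. Up to the factor $m^\delta \log p$, this is the standard width bound for a decoder that is told the best $K$, see \cite[Chapter 10]{V}. A regularizer that is known in advance can do better and give exact recovery. We show that efficient learners cannot match this: if logarithmic depth pseudorandom functions exist, the decay $1/m$ in \eqref{eq:intro} is optimal up to $m^{o(1)}$.

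Earlier guarantees mostly concern dictionaries. Methods that identify the dictionary need random or semirandom coefficients \cite{SWW,BKS,AV}. Two papers remove this assumption and are the closest to ours. Bhaskara and Tai \cite{BT} convert data with $t$-sparse bounded coefficients into codes of sparsity $O(t^2/\epsilon^4)$ with squared error $\epsilon$. In this special case, \eqref{eq:intro} needs only about $(t/\epsilon)^{1/(1-\delta)}$ linear measurements, although it returns no dictionary. Hazan and Ma \cite{HM} learn an encoding for dictionaries with bounded entries. The idea of replacing the unknown model by a sum of squares relaxation, at the price of a small power of its size, is theirs.

Beyond dictionaries, Soh and Chandrasekaran \cite{SC} learn linear images of the nuclear norm ball. They prove local convergence under isometry and isotropy assumptions and leave the initialization open. Other work asks for the best convex regularizer under a volume constraint, see \cite{MLS} and its references. We know of no earlier polynomial time guarantee for the class in \cite{SC} on arbitrary data, and of none for general linear or semidefinite regularizers.

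Our proof uses tools that were developed for lower bounds on the size of convex programs. Lee, Raghavendra and Steurer \cite{LRS} compared general semidefinite programs with sums of squares, and Fawzi \cite{F} studied the Gaussian width of polyhedral relaxations. Kothari and Lin \cite{KL} and the paper \cite{BI} showed that noise turns a positive semidefinite function on the Boolean cube into approximately a low degree square. Section \ref{sec:smoothing} uses the recursive removal of squares found in \cite{KL}. We prove the version that polynomial running time requires, in Gaussian space and with a degree that can be constant.

Section \ref{sec:setup} describes the algorithms and Section \ref{sec:nn} relates them to neural networks. The results are stated in Section \ref{sec:main} and proven in Section \ref{sec:proofs}.

\section{Problem Setup and Algorithms}
\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $c, C$ for positive absolute constants that may change from line to line. Gaussian vectors and matrices have independent $N(0,1)$ entries. For a scalar or matrix valued function $f$, let $\|f\|_{L^r} = (\E\|f(g)\|^r)^{1/r}$ with Gaussian $g$. For a bounded set $K$, let
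\[
  h_K(g) = \sup_{x \in K} \ip{x,g}, \qquad w(K) = \E h_K(g), \qquad \rad(K) = \sup_{x \in K}\|x\|.
\]

\paragraph{Data Model}

The training solutions $x_1, \dots, x_q$ are independent samples from an arbitrary distribution $\D$ on the unit ball of $\real^n$. The matrix $A$ is Gaussian and independent of them, with $2 \le m \le n$. In place of a model for $\D$, we fix a class of competitors.

\begin{definition}
  A set has a \emph{lift of size $p$} if it equals $\{\Phi(U) : U \in L,\ U \succeq 0\}$ for an affine space $L$ of symmetric $p \times p$ matrices and an affine map $\Phi$. The lift is \emph{polyhedral} if $L$ consists of diagonal matrices. A \emph{prior of size $p$} is a non-empty compact set $K = -K$ with a lift of size $p$. We always assume $p \ge 3$.
\end{definition}

Nothing is assumed about the magnitude or the conditioning of $L$ and $\Phi$. Linear images keep the size of a lift, and sizes add under sums and intersections. Two examples:
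\begin{itemize}
  \item If $X$ has $k$ columns of norm at most one, then $\{Xz : \|z\|_1 \le \sqrt t\}$ has size $2k$ and $w^2 \le 2t\log(2k)$. It contains $Xz$ for all $t$-sparse unit vectors $z$, as in \cite{W21}.
  \item If $\Phi$ is a linear contraction on $k \times k$ matrices, the image of the nuclear norm ball of radius $\sqrt t$ has size $2k$ and $w^2 \le 4tk$. It contains the images of all unit matrices of rank $t$, as in \cite{SC}.
\end{itemize}

\paragraph{Recovery Given the Learned Sets}

Training will take time exponential in a degree $d$, with the dimension as the base. We therefore split the problem into pieces of dimension $2m$. Let $M = \lceil 4n/m \rceil$, draw independent Gaussian $G_1, \dots, G_M \in \real^{m \times n}$ and set
\begin{equation}
  \Gamma_i = \frac{1}{\sqrt{2m}} \begin{pmatrix} A \\ G_i \end{pmatrix} \in \real^{2m \times n}.
  \label{eq:gamma}
\end{equation}
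Let $Q$ select the first $m$ coordinates of $\real^{2m}$. The right hand side $b$ gives us $Q\Gamma_i x$. The other half of $\Gamma_i x$ is not measured. Algorithm \ref{alg:recover} predicts it from a learned convex set $K_i \subset \real^{2m}$ and then assembles $x$ from the predictions. The parameter $\Lambda$ equals one for problems drawn from $\D$ and is larger for harder problems.

\begin{algorithm}
  \begin{algorithmic}
    \Function{Recover}{$b$, $\Lambda$, $(\Gamma_i, K_i)_{i \le M}$}
      \State For all $i$, compute $\hat y_i \in \argmin_{y \in \Lambda K_i} \|Qy - b/\sqrt{2m}\|$.
      \State Compute $\tilde x \in \argmin_{x'} \sum_i \|\Gamma_i x' - \hat y_i\|^2$.
      \State \Return the projection $\hat x$ of $\tilde x$ onto the ball of radius $\Lambda$.
    \EndFunction
  \end{algorithmic}
  \caption{Recovery from learned sets.}
  \label{alg:recover}
\end{algorithm}

\paragraph{Learning the Sets}

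We want $K_i$ to be close to the data and to have small width. Searching over lifts is non-convex, so we search over polynomial upper bounds for the support function. Fix $d \ge 1$. The polynomials on $\real^{2m}$ of degree at most $4d$ form a space of dimension
\[
  N = \binom{2m+4d}{4d} \le (2m+1)^{4d} \le m^{12d}.
\]
Let $\Sigma$ be the closed convex cone of sums of squares in this space. For $F \in \Sigma$, define
\[
  K_F = \{ y : \ F - \ip{y,\cdot} \in \Sigma \ \text{ and } \ F + \ip{y,\cdot} \in \Sigma \}.
\]
This set is closed, convex, symmetric and contains $0$. Since $h_{K_F} \le F$ pointwise, it is compact and
\begin{equation}
  w(K_F) \le \|F\|_{L^2}.
  \label{eq:width}
\end{equation}
The condition $y \in K_F$ is a linear matrix inequality in $F$ and $y$ jointly. Hence the minimization in Algorithm \ref{alg:train} is a semidefinite program, with one auxiliary point of $K_F$ per sample. Its minimizer is unique by strict convexity. To obtain generalization, we enlarge the result slightly by
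\[
  \Psi(g) = \left( \frac{1+\|g\|^2}{1+16md} \right)^{2d}.
\]

\begin{algorithm}
  \begin{algorithmic}
    \Function{Fit}{$y_1, \dots, y_q$}
      \State $\displaystyle \hat F = \argmin_{F \in \Sigma} \ \frac1m \|F\|_{L^2}^2 + \frac1q \sum_{l=1}^q \dist(y_l, K_F)^2$
      \State \Return $K_{\hat F + \Psi}$
    \EndFunction
    \Function{Train}{$x_1, \dots, x_q$}
      \State Form $\Gamma_1, \dots, \Gamma_M$ as in \eqref{eq:gamma}.
      \State \Return $\Gamma_i$ and $K_i = \textsc{Fit}(\Gamma_i x_1, \dots, \Gamma_i x_q)$ for all $i$.
    \EndFunction
  \end{algorithmic}
  \caption{Training with degree parameter $d$.}
  \label{alg:train}
\end{algorithm}

\paragraph{Unsolved Training Problems}

As in \cite{W21}, we may be given only right hand sides $B_l = Ax_l$. Following that paper, Algorithm \ref{alg:exact} keeps the problems that $\ell_1$-minimization solves with a $k$-sparse vector. Its last step turns an approximation of a sparse solution into the exact one.

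\begin{algorithm}
  \begin{algorithmic}
    \Function{TrainAndRecover}{$b$, $(B_l)$, $k$, $\Lambda$, $\tau$}
      \State For $l = 1, 2, \dots$, minimize $\|x'\|_1$ subject to $Ax' = B_l$.
      \State Apply \textsc{Train} to the first $q$ minimizers that are $k$-sparse.
      \State Compute $\hat x$ by \textsc{Recover} and let $S = \{j : |\hat x_j| \ge \tau\}$.
      \State \Return a minimizer of $\sum_{j \notin S} |x'_j|$ subject to $Ax' = b$.
    \EndFunction
  \end{algorithmic}
  \caption{Exact recovery from unsolved training problems.}
  \label{alg:exact}
\end{algorithm}

\paragraph{Summary}

Every optimization above is convex, so no initial value is needed. The main point to prove is that little is lost by searching only over the sets $K_F$. Proposition \ref{prop:universal} shows that every prior lies inside one of them with comparable width.

\section{Comparison with Neural Networks}
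\label{sec:nn}

A common way to learn a convex regularizer is to train an input convex network \cite{AXK},
\[
  a_{j+1} = \operatorname{ReLU}(W_j a_j + D_j x + c_j), \qquad W_j \ge 0 \text{ entrywise},
\]
with scalar output $R(x)$. Replacing each ReLU by two inequalities gives polyhedral lifts of the sublevel sets of $R$, of size linear in $n$ and the number of neurons. Our results therefore compete with all such networks, of any depth and with the best possible weights, without solving their non-convex training problem.

The model $x = Xz$ of \cite{W21} is a linear network with one layer. In terms of width, it already captures every polyhedral prior.

\begin{proposition}
  \label{prop:one-layer}
  Every prior $K \subset \real^n$ with a polyhedral lift of size $p$ is contained in a set $\{Xz : \|z\|_1 \le 1\}$, $X \in \real^{n \times p}$, of width at most $Cw(K)\log p$.
\end{proposition}

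Thus depth improves the width of a symmetric convex ReLU prior by at most a logarithm. Priors that constrain $x$ to the range of a generative network \cite{BJPD} are not convex. They are covered only if the range is close to a prior of small size and width.

\section{Main Result}
\label{sec:main}

We start with Algorithm \ref{alg:recover}. For compact convex $K = -K \subset \real^{2m}$, the quantity
\[
  \Delta(K) = \sup_{y \in K} \big( \|y\| - 4\|Qy\| \big) \ge 0
\]
measures how well the first half of a point in $K$ determines the second.

\begin{proposition}
  \label{prop:recover}
  Let $\|x\| \le \Lambda$ and $b = Ax + e$. Assume that the matrix obtained by stacking $G_1, \dots, G_M$ has smallest singular value at least $\sqrt{Mm}/4$. Then Algorithm \ref{alg:recover} satisfies
  \[
    \|\hat x - x\|^2 \le \frac CM \sum_{i=1}^M \Big[ \dist(\Gamma_i x, \Lambda K_i)^2 + \Lambda^2 \Delta(K_i)^2 \Big] + \frac{C\|e\|^2}{m}.
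  \]
\end{proposition}

\begin{proof}
Let $y_i \in \Lambda K_i$ be closest to $\Gamma_i x$, at distance $\sigma_i$. Its residual in the first step is at most $\sigma_i + \|e\|/\sqrt{2m}$, and so is that of $\hat y_i$. Hence $\|Q(\hat y_i - y_i)\| \le 2\sigma_i + 2\|e\|/\sqrt{2m}$. Since $\hat y_i - y_i \in 2\Lambda K_i$, we obtain
\[
  \|\hat y_i - \Gamma_i x\| \le 9\sigma_i + 8\|e\|/\sqrt{2m} + 2\Lambda\Delta(K_i).
\]
The stacked vector $(\Gamma_i(\tilde x - x))_i$ is an orthogonal projection of $(\hat y_i - \Gamma_i x)_i$, and its squared norm is at least $M\|\tilde x - x\|^2/32$. The final projection does not increase the error.
\end{proof}

The next theorem is the main result. Its basic case is $x \sim \D$ and $\Lambda = 1$. It also covers problems that are harder than the training problems because they combine several of them.

\begin{theorem}
  \label{th:main}
  Let $\D$ be any distribution on the unit ball, $p \ge 3$ and $\delta > 0$. Assume that
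  \begin{enumerate}[label=(A\arabic*)]
    \item \label{a:param} Algorithm \ref{alg:train} is run with $d = \left\lceil \frac{4\log p}{\delta \log m} \right\rceil$ and $q = (nN)^3$.
    \item \label{a:test} The unknown is $x = \sum_j c_j x^{(j)}$ with fixed coefficients, $\sum_j |c_j| \le \Lambda$. Each $x^{(j)}$ has law $\D$. They may depend on each other, but are jointly independent of $A$, the $G_i$ and the training data.
  \end{enumerate}
  Then for $b = Ax + e$ with arbitrary noise $e$, and for every prior $K$ of size $p$, the output of Algorithm \ref{alg:recover} satisfies
  \[
    \E\|\hat x - x\|^2 \le C\Lambda^2 \left[ \E_{x' \sim \D} \dist(x',K)^2 + \frac{1 + m^\delta w(K)^2 \log p}{m} \right] + \frac{C\,\E\|e\|^2}{m}.
  \]
  The sample size and the running time are at most $(np^{1/\delta})^C$.
\end{theorem}

The constant does not depend on $\delta$, so $\delta = 1/\log m$ removes the factor $m^\delta$ in quasi-polynomial time. The exponent in the running time is large, and we make no claim of practicality.

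A regularizer is usually judged by the number of measurements it needs for exact recovery. The theorem can be stated in these terms.

\begin{corollary}
  \label{cor:reg}
  Let $R : \real^n \to \real \cup \{\infty\}$ have closed sublevel sets with lifts of size $p_0$. Assume that $\D$-almost every $x$ has $R(x) < \infty$ and is the unique solution of \eqref{eq:reg} with probability at least $1/2$, when it is measured by a Gaussian matrix with $m_0 \ge 1$ rows. Assume \ref{a:param} with $p = 2(p_0+n+2)$. Then for $x \sim \D$, $b = Ax$ and $\Lambda = 1$,
  \[
    \E\|\hat x - x\|^2 \le C\, \frac{m_0 \log p}{m^{1-\delta}}.
  \]
\end{corollary}

Here the competitor is exact and the learner is not. This loss is unavoidable if there are \emph{pseudorandom functions in $NC^1$}. These are keyed functions $f : \{0,1\}^{2\lambda} \to \{0,1\}$ with circuits of fan-in two and depth $O(\log\lambda)$, which no polynomial time algorithm with oracle access can distinguish from a uniformly random function. They exist if factoring Blum integers or the decisional Diffie--Hellman problem is hard \cite{NR}.

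\begin{theorem}
  \label{th:lower}
  Assume that pseudorandom functions in $NC^1$ exist and let $0 < \delta < 1$. For infinitely many $m$ there is a family of distributions on the unit ball of $\real^n$, $m \le n \le 3m$, with the following properties.
  \begin{enumerate}[label=(\roman*)]
    \item Each member satisfies the assumption of Corollary \ref{cor:reg} with $m_0 \le m^\delta$, where $R$ is the indicator of a polytope with a polyhedral lift of size $m^{O(1)}$. With probability at least $1/2$, least squares over this polytope has error at most $8\|e\|/\sqrt{m_0}$ for every noise vector $e$.
    \item Consider any randomized polynomial time algorithm that receives training solutions, a Gaussian $A \in \real^{m \times n}$ and $b = Ax + e$, where $x$ is a fresh sample and $e \sim N(0, 4^{-m}I)$. If $m$ is large enough, then $\E\|\hat x - x\|^2 \ge m^{-1-\delta}$ for some member.
  \end{enumerate}
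\end{theorem}

The exponentially small noise keeps the algorithm from reading a rational solution off the digits of $b$. It has a negligible effect in Theorem \ref{th:main}.

Exactness returns for sparse solutions without small entries, even if no training solutions are provided.

\begin{theorem}
  \label{th:exact}
  Let $B_l = Ax_l$ with i.i.d.\ $x_l$ that are independent of $A$ and $k$-sparse with probability $\pi > 0$, where $k \ge 1$. Assume that their law $\D$ conditioned on being $k$-sparse is supported in the unit ball and in a prior of size $p$ and width at most $w$. Assume \ref{a:param} and \ref{a:test}, and that $x$ has at most $u$ non-zero entries, all of modulus at least $\gamma/\sqrt u$. Let $w, \Lambda \ge 1$, $0 < \alpha, \gamma \le 1$ and
  \[
    m \ge Ck\log n, \qquad m \ge u + C\, \frac{\Lambda^2 w^2 m^\delta \log p \log n}{\alpha\gamma^2}.
  \]
  Then Algorithm \ref{alg:exact} with $b = Ax$ and $\tau = \gamma/(2\sqrt u)$ returns $x$ with probability at least $1 - \alpha - 2/n$. On this event it stops reading training problems at the $q$-th $k$-sparse $x_l$, whose expected index is $q/\pi$.
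\end{theorem}

For example, let $X$ be any matrix with polynomially many $s$-sparse unit columns. Suppose that the easy solutions combine $\bar t$ columns with a unit coefficient vector, and that $x$ is a sum of $t/\bar t$ easy solutions with weights $\sqrt{\bar t/t}$. Then $k = s\bar t$, $u = st$ and $\Lambda^2w^2 = O(t\log n)$. For fixed $\alpha, \gamma$ and $t \ge C\bar t\log n$, it suffices that $m \ge st + O(tm^\delta\log^3 n)$. For large $s$ this is $(1+o(1))st$, below the $2st$ rows that uniqueness of all $st$-sparse solutions requires. Unlike in \cite{W21}, $X$ may be deterministic, coherent and overcomplete. On the other hand, \cite{W21} needs no lower bound on the entries and allows deterministic $A$.

\begin{remark}
  The randomness can be moved from the matrix to the class. Let $A$ be \emph{any} fixed matrix of rank $m$, and let all signals be rotated by one unknown Haar distributed $O \in O(n)$. Draw a Gaussian $G_0 \in \real^{m \times n}$ and put $\tilde A = (G_0G_0^T)^{1/2}(AA^T)^{-1/2}A$. Then $\tilde Ax$ is computable from $Ax$. By polar decomposition, $\tilde AO, G_1O, \dots, G_MO$ are independent Gaussian matrices. Hence Theorem \ref{th:main} holds for noiseless data if the algorithms are run with $\tilde A$.
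\end{remark}

\section{Proof of the Main Results}
\label{sec:proofs}

Sections \ref{sec:certificates}--\ref{sec:universal} enclose every prior in a set $K_F$. Section \ref{sec:algorithms} analyzes the algorithms and Section \ref{sec:lower} proves the lower bound. The standard facts \ref{g:sv}--\ref{g:l1} and three auxiliary lemmas are collected in Section \ref{sec:technical}.

\subsection{Dual Certificates}
\label{sec:certificates}

The following is the factorization of the slack of a lifted set \cite{GPT}, with a normalization in the spirit of \cite{BDP}.

\begin{lemma}
  \label{lemma:factor}
  Let $K$ be a prior of size $p$ with $w(K) = 1$ and let $Y \subset K$ be finite. There are matrices $U_y \succeq 0$, $y \in Y$, and a Borel function $H(g) \succeq 0$, all of order at most $p$, such that
  \[
    \ip{U_y, H(g)} = h_K(g) - \ip{y,g}, \qquad \tr U_y \le p, \qquad \E\tr H = 1, \qquad \|H\|_{L^2} \le 4.
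  \]
  For a polyhedral lift, the $U_y$ are diagonal.
\end{lemma}

\begin{proof}
Let $U_*$ be a feasible matrix of maximal rank. Its range contains the range of every feasible matrix. After restricting to this range, we may assume $U_* \succ 0$. Choose feasible $U_y$ with $\Phi(U_y) = y$, and let $\bar U$ maximize the determinant on the convex hull of $U_*$ and the $U_y$. Then $\bar U \succ 0$, and first order optimality gives $\tr(\bar U^{-1}U_y) \le p$. After a congruence, we may assume $\bar U = I$.

The program $h_K(g) = \max\{\ip{\Phi(U),g} : U \in L,\ U \succeq 0\}$ is strictly feasible and has a finite value. By strong duality, there is $H(g) \succeq 0$ with
\[
  \ip{U,H(g)} = h_K(g) - \ip{\Phi(U),g} \qquad \text{for all } U \in L.
\]
Take the solution of least norm. It is Borel in $g$, because it is the pointwise limit of the continuous minimizers obtained by penalizing these linear equations quadratically. For $U = I$, we get $\E\tr H = 1$ and, by symmetry of $K$, $\|H(g)\| \le \tr H(g) \le 2h_K(g)$. Lemma \ref{lemma:radius} gives $\|H\|_{L^2} \le 4$.
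\end{proof}

For polyhedral lifts, the linear part of $H$ already contains what we need. Estimates of a similar kind appear in \cite{F}.

\begin{proof}[Proof of Proposition \ref{prop:one-layer}]
The case $K = \{0\}$ is trivial, so rescale to $w(K) = 1$. Apply Lemma \ref{lemma:factor} to the vertices of $K$, and denote the diagonal entries by $U_{y,k}$ and $H_k$. Let $\mu_k = \E H_k + 1/p$. Taking expectations in the identity of the lemma, before and after multiplying it by $g$, gives
\[
  \sum_k U_{y,k}\mu_k \le 2, \qquad y = -\sum_k U_{y,k}\E[gH_k].
\]
Thus $y = Xz$ with columns $X_k = -2\E[gH_k]/\mu_k$ and $z_k = U_{y,k}\mu_k/2$, and $\|z\|_1 \le 1$. For a unit vector $v$ and $\tau = 2\sqrt{\log p}$,
\[
  \E[\ip{v,g}H_k] \le \tau\E H_k + \|H_k\|_{L^2}\|(g_1-\tau)_+\|_{L^2} \le \tau\E H_k + 4e^{-\tau^2/4} \le (\tau+4)\mu_k.
\]
Hence $\|X_k\| \le C\sqrt{\log p}$ and $\E\max_k|\ip{X_k,g}| \le C\log p$.
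\end{proof}

\subsection{Smoothing the Certificates}
\label{sec:smoothing}

In general, we approximate $H$ by a sum of squares after adding noise. Let
\[
  T_r f(g) = \E_{g'} f\big(rg + \sqrt{1-r^2}\,g'\big), \qquad 0 \le r \le 1,
\]
with an independent Gaussian $g'$. This operator multiplies the Hermite component of degree $k$ by $r^k$. In particular, it only rescales the linear function $\ip{y,\cdot}$.

\begin{lemma}
  \label{lemma:peel}
  Let $V \succeq 0$ be a random matrix with $\E\|V^2\|^2 < \infty$. Then $Z = \E V^2 - (\E V)^2$ satisfies $Z \succeq 0$ and $\|Z\|^2 \le \frac13\E\|V^2\|^2$.
\end{lemma}

\begin{proof}
For an independent copy $V'$, we have $Z = \frac12\E(V-V')^2 \succeq 0$. We use the Powers--St{\o}rmer argument. Let $D = V - V'$ and $S = V + V'$, and work in an eigenbasis of $D$. Since $S \pm D \succeq 0$, we have $S_{ii} \ge |D_{ii}|$. The matrix $V^2 - V'^2 = \frac12(DS+SD)$ has diagonal entries $D_{ii}S_{ii}$, so that $\|V^2 - V'^2\| \ge \|D^2\|$. By Jensen's inequality,
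\[
  2\|Z\|^2 \le \tfrac12\E\|V^2 - V'^2\|^2 = \E\|V^2\|^2 - \|\E V^2\|^2.
\]
Finally, $\|\E V^2\| \ge \|Z\|$ because $0 \preceq Z \preceq \E V^2$.
\end{proof}

\begin{lemma}
  \label{lemma:smooth}
  Let $H \succeq 0$ be a matrix valued function with $\E\tr H \le 1$ and $\|H\|_{L^2} \le 4$. Let $d, J \ge 1$ be integers and $0 < \epsilon \le 1$. There are $\theta \in [\epsilon/\sqrt{eJ}, \epsilon]$ and a matrix polynomial $S$ of degree at most $2d$ such that $\ip{U,S(\cdot)}$ is a sum of squares for every $U \succeq 0$, and
  \[
    \|T_\theta H - S\|_{L^1} \le 2\sqrt J\,\epsilon^{d+1} + 4 \cdot 3^{-J/2}.
  \]
\end{lemma}

\begin{proof}
Let $r = (1+1/J)^{-1/2}$, $\eta = \epsilon/\sqrt J$ and $\theta = \eta r^J$. Starting from $H_0 = H$, define for $j = 1, \dots, J$
\[
  V_j = H_{j-1}^{1/2}, \qquad W_j = T_rV_j, \qquad H_j = T_rH_{j-1} - W_j^2.
\]
Lemma \ref{lemma:peel}, applied for fixed $g$ to the expectation over $g'$, shows inductively that $H_j \succeq 0$ and $\|H_j\|_{L^2} \le 4 \cdot 3^{-j/2}$. Taking traces gives $\E\tr H_j = \E\tr H_{j-1} - \|W_j\|_{L^2}^2$. Hence $\|V_j\|_{L^2} \le 1$ and $\sum_j\|W_j\|_{L^2}^2 \le 1$. With $\eta_j = \eta r^{J-j}$, the recursion unrolls to
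\begin{equation}
  T_\theta H = \sum_{j=1}^J T_{\eta_j}(W_j^2) + T_\eta H_J.
  \label{eq:unroll}
\end{equation}

Put $\tilde W_j(g,g') = W_j\big(\eta_jg + (1-\eta_j^2)^{1/2}g'\big)$, so that $T_{\eta_j}(W_j^2) = \E_{g'}\tilde W_j^2$. Let $P_j$ be the orthogonal projection of $\tilde W_j$ onto the functions that are polynomials of degree at most $d$ in $g$, with arbitrary dependence on $g'$.

Let $V_{j,k}$ be the Hermite component of $V_j$ of degree $k$. The corresponding component of $W_j$ is $r^kV_{j,k}$. By the Hermite addition formula, its contribution to $\tilde W_j$ splits into parts of Hermite degree $l$ in $g$ and $k-l$ in $g'$. These carry the fractions $\binom kl\eta_j^{2l}(1-\eta_j^2)^{k-l}$ of its squared norm, and parts with different $(k,l)$ are orthogonal. Since $1 \le \epsilon^{2(d+1)}\epsilon^{-2l}$ for $l > d$, the binomial theorem gives
\[
  \|\tilde W_j - P_j\|_{L^2}^2 \le \epsilon^{2(d+1)} \sum_k \|V_{j,k}\|_{L^2}^2\, r^{2k}\Big(1 + \frac{\eta_j^2}{\epsilon^2}\Big)^k \le \epsilon^{2(d+1)},
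\]
where we have used $\eta_j^2/\epsilon^2 \le 1/J$.

Define $S(g) = \sum_j\E_{g'}P_j(g,g')^2$. The $P_j$ are symmetric, so for $U \succeq 0$ we have $\ip{U,S(g)} = \sum_j\E_{g'}\|U^{1/2}P_j(g,g')\|^2$. This is a positive semidefinite quadratic form in the monomials of degree at most $d$, hence a sum of squares. By Cauchy--Schwarz,
\[
  \|\tilde W_j^2 - P_j^2\|_{L^1} \le \|\tilde W_j - P_j\|_{L^2}\big(\|\tilde W_j\|_{L^2} + \|P_j\|_{L^2}\big) \le 2\epsilon^{d+1}\|W_j\|_{L^2}.
\]
The claim follows from \eqref{eq:unroll} and $\sum_j\|W_j\|_{L^2} \le \sqrt J$.
\end{proof}

\subsection{Enclosing a Prior}
\label{sec:universal}

\begin{proposition}
  \label{prop:universal}
  For every prior $K \subset \real^{2m}$ of size $p$ and every $d \ge 1$, there is $F \in \Sigma$ with
  \[
    K \subset K_F, \qquad \|F\|_{L^2} \le Cp^{2/d}\sqrt{\log p}\; w(K).
  \]
\end{proposition}

\begin{proof}
If $K = \{0\}$, take $F = 0$. Otherwise, rescale to $w(K) = 1$. We may assume $d \le \lceil\log p\rceil$, because $\Sigma$ grows with $d$ and $p^{2/\lceil\log p\rceil} \le e^2$. Since $K = -K$ and $0 \in K$, it suffices to achieve $F - \ip{y,\cdot} \in \Sigma$ for all $y \in K$. For each $y$, this condition and the norm bound define a compact set of polynomials. By the finite intersection property, it suffices to treat a finite set $Y \subset K$.

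Take $U_y$ and $H$ from Lemma \ref{lemma:factor}, and apply Lemma \ref{lemma:smooth} with
\[
  \epsilon = p^{-2/d}/27, \qquad J = 6d + \lceil 2\log_3p\rceil \le C\log p.
\]
Then $1/\theta \le Cp^{2/d}\sqrt{\log p}$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $2d$, and let $E = \Pi T_\theta H - S$. Since $\|T_\theta H - \Pi T_\theta H\|_{L^2} \le 4\theta^{2d+1} \le 4\epsilon^{d+1}$, we have
\[
  \|E\|_{L^1} \le 6\sqrt J\,\epsilon^{d+1} + 4 \cdot 3^{-J/2} \le 27^{-d}\left(\frac{6\sqrt J}{p^2} + \frac4p\right) \le \frac{C}{27^dp}.
\]
The entries of $E$ have degree at most $2d$, so \ref{g:hyper} and the triangle inequality give $\|E\|_{L^4}^2 \le \sum_{a,b}\|E_{ab}\|_{L^4}^2 \le 9^d\|E\|_{L^2}^2$. Together with H\"older's inequality $\|E\|_{L^2} \le \|E\|_{L^1}^{1/3}\|E\|_{L^4}^{2/3}$, this yields
\[
  \|E\|_{L^4} \le 27^d\|E\|_{L^1} \le C/p.
\]

Let $f = \Pi T_\theta h_K$, so that $\|f\|_{L^2} \le 2$ by Lemma \ref{lemma:radius}. Applying $\Pi T_\theta$ to the identity in Lemma \ref{lemma:factor} gives
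\[
  f - \theta\ip{y,\cdot} = \ip{U_y,S} + \ip{U_y,E}.
\]
The error $E$ does not depend on $y$, so that one polynomial can absorb it for all $y$. Define
\[
  F(g) = \frac1\theta\left(f(g) + 1 + \frac{p^2}{4}\|E(g)\|^2\right).
\]
It has degree at most $4d$ and $\|F\|_{L^2} \le C/\theta$. Moreover,
\[
  \theta\big(F(g) - \ip{y,g}\big) = \ip{U_y,S(g)} + \left\|\frac{U_y}{p} + \frac p2E(g)\right\|^2 + \left(1 - \frac{\|U_y\|^2}{p^2}\right).
\]
This is a sum of squares because $\|U_y\| \le \tr U_y \le p$.
\end{proof}

\subsection{Proof of the Algorithms}
\label{sec:algorithms}

\begin{lemma}
  \label{lemma:fit}
  Let $y, y_1, \dots, y_q$ be i.i.d.\ in the ball of radius $\varrho$ in $\real^{2m}$ and let $\hat K = \textnormal{\textsc{Fit}}(y_1, \dots, y_q)$. For every prior $K \subset \real^{2m}$ of size $p$,
  \begin{multline*}
    \E\left[\frac{w(\hat K)^2}{m} + \dist(y,\hat K)^2\right] \\
    \le C\left[\E\dist(y,K)^2 + \frac{1 + p^{4/d}w(K)^2\log p}{m} + (1+\varrho)^3\sqrt{\frac{N^3}{q}}\right].
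  \end{multline*}
\end{lemma}

\begin{proof}
For a set $K'$, write $\ell(K') = \E_y\dist(y,K')^2$ and let $\hat\ell(K')$ be the corresponding average over the samples. Comparing $\hat F$ with the polynomial from Proposition \ref{prop:universal} gives
\begin{equation}
  \E\left[\frac{\|\hat F\|_{L^2}^2}{m} + \hat\ell(K_{\hat F})\right] \le \frac{Cp^{4/d}w(K)^2\log p}{m} + \ell(K).
  \label{eq:compare}
\end{equation}
By \eqref{eq:width} and Lemma \ref{lemma:psi}, $w(\hat K) \le \|\hat F\|_{L^2} + 1$. It remains to bound $\ell(\hat K) - \hat\ell(K_{\hat F})$.

Comparison with $F = 0$ shows that $\hat F$ lies in $\{F \in \Sigma : \|F\|_{L^2} \le \sqrt m\varrho\}$. Let $\mathcal N$ be a $\rho$-net of this set, with $\rho$ from Lemma \ref{lemma:psi}. By the volume bound, we can choose it with
\[
  \log|\mathcal N| \le N\log(1 + 2\sqrt m\varrho/\rho) \le CN^3(1+\varrho).
\]
If $F' \in \mathcal N$ is within distance $\rho$ of $\hat F$, then $\Psi/2 \pm (\hat F - F') \in \Sigma$ and therefore
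\[
  K_{\hat F} \subset K_{F'+\Psi/2} \subset K_{\hat F+\Psi} = \hat K.
\]
It follows that $\ell(\hat K) - \hat\ell(K_{\hat F}) \le \max_{F' \in \mathcal N}(\ell-\hat\ell)(K_{F'+\Psi/2})$. All these sets contain $0$, so the squared distances lie in $[0,\varrho^2]$. By Hoeffding's lemma, the expected maximum is at most $\varrho^2\sqrt{\log|\mathcal N|/(2q)}$. Together with \eqref{eq:compare}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal E$ denote the square bracket in the theorem, fix $i$, and let $x' \sim \D$ be independent of everything else. The set $\Gamma_iK$ is a prior of size $p$. For fixed $g$, the vector $\Gamma_i^Tg$ is $\|g\|/\sqrt{2m}$ times a Gaussian vector. Hence, by Jensen's inequality and Lemma \ref{lemma:radius},
\[
  \E w(\Gamma_iK)^2 \le \E h_K(\Gamma_i^Tg)^2 = \|h_K\|_{L^2}^2 \le 4w(K)^2.
\]
Since $\E\|\Gamma_iv\|^2 = \|v\|^2$ for fixed $v$, we also have $\E\dist(\Gamma_ix',\Gamma_iK)^2 \le \E\dist(x',K)^2$.

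Apply Lemma \ref{lemma:fit} conditionally on $\Gamma_i$, with $\varrho = \|\Gamma_i\|_{op}$. By \ref{g:sv}, $\E(1+\varrho)^3 \le C(n/m)^{3/2}$. By \ref{a:param}, $\sqrt{N^3/q} = n^{-3/2}$ and $p^{4/d} \le m^\delta$. Therefore
\begin{equation}
  \E\left[\frac{w(K_i)^2}{m} + \dist(\Gamma_ix',K_i)^2\right] \le C\mathcal E.
  \label{eq:block}
\end{equation}

The set $K_i$ depends on $A$, but it is nevertheless in random position relative to $Q$. Indeed, $\Sigma$, $\Psi$ and the $L^2$ norm are rotation invariant and $\hat F$ is unique. So rotating the input of \textsc{Fit} rotates its output. For an independent Haar distributed $O \in O(2m)$, the matrix $O\Gamma_i$ has the same law as $\Gamma_i$, and hence $OK_i$ has the same law as $K_i$. Lemma \ref{lemma:section} and \eqref{eq:block} give $\E\Delta(K_i)^2 \le C\mathcal E$.

Since $K_i$ is convex and symmetric, $\dist(\Gamma_ix,\Lambda K_i) \le \sum_j|c_j|\dist(\Gamma_ix^{(j)},K_i)$. By Minkowski's inequality, \ref{a:test} and \eqref{eq:block}, we get $\E\dist(\Gamma_ix,\Lambda K_i)^2 \le C\Lambda^2\mathcal E$.

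Because $Mm \ge 4n$, \ref{g:sv} shows that the assumption of Proposition \ref{prop:recover} fails with probability at most $e^{-Mm/32} \le 32/m$. In that case $\|\hat x - x\| \le 2\Lambda$, which contributes at most $C\Lambda^2/m$. Otherwise, the proposition applies, and taking expectations gives the error bound.

Finally, $N \le m^{12d} \le m^{12}p^{48/\delta}$, and the algorithms solve $2M$ semidefinite programs of size polynomial in $q$ and $N$, and one least squares problem.
\end{proof}

\begin{remark}
  Exact solutions of these programs are not needed. Lemma \ref{lemma:psi} gives strictly feasible points, and the relevant inner and outer radii have polynomially bounded logarithms. By strong convexity, we can thus compute $\tilde F$ with $\|\tilde F - \hat F\|_{L^2} \le \rho$ in polynomial time. Then
  \[
    K_{\hat F+\Psi} \subset K_{\tilde F+3\Psi/2} \subset K_{\hat F+2\Psi}.
  \]
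  If we use the middle set, the proof bounds its distance to the data through the left set and its $\Delta$ through the right one. An excess residual of $1/m$ in Algorithm \ref{alg:recover} also changes only the constants.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Let $x_0$ be a point of the unit ball with the assumed recovery property, and let $K_0$ be the intersection of $\{R \le R(x_0)\}$ with the unit ball. It is compact, convex and has a lift of size $p_0+n+1$. We claim that $w(K_0) \le C\sqrt{m_0}$.

This is clear if $\dim K_0 \le m_0$, so assume $\dim K_0 > m_0$. Let $A_0$ be Gaussian with $m_0$ rows. With probability at least $1/2$, $x_0$ is the only point of $K_0$ with image $A_0x_0$. On this event, $x_0$ is not in the relative interior $\ri K_0$, because $A_0$ is not injective on the affine hull of $K_0$. Hence $A_0x_0 \notin A_0(\ri K_0) = \ri(A_0K_0)$. A supporting hyperplane gives a unit vector $v$ with $h_{K_0-x_0}(A_0^Tv) = 0$. Now \ref{g:chevet} for the set $K_0 - x_0$ shows $w(K_0)/2 \le C\sqrt{m_0}$, as claimed.

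The set $K = K_0 - K_0 + [-x_0,x_0]$ is a prior of size $p$. It contains $K_0$ and has width at most $2w(K_0) + 1 \le C\sqrt{m_0}$. Choose $x_0$ to maximize $R$ among the admissible points, or along a maximizing sequence if there is no maximizer. Then $\D(K_0) \to 1$, so $\E\dist(x',K)^2 \to 0$, and Theorem \ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
By \ref{g:l1}, with probability at least $1 - 1/n$, $\ell_1$-minimization recovers every $k$-sparse $x_l$. If $x_l$ is not $k$-sparse, then almost surely $Ax_l$ is not in the span of any $k < m$ columns of $A$, so this problem is discarded. Therefore, outside an event of probability $1/n$, the algorithm trains on the first $q$ $k$-sparse $x_l$. These are i.i.d.\ with law $\D$ and independent of $A$. We analyze the run on these vectors.

Every index in the symmetric difference of $S$ and $\supp x$ contributes at least $\gamma^2/(4u)$ to $\|\hat x - x\|^2$. By Theorem \ref{th:main}, Markov's inequality and $u \le m$, with probability at least $1-\alpha$ this difference has at most
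\[
  j = \left\lceil C\Lambda^2w^2m^\delta\log p/(\alpha\gamma^2) \right\rceil
\]
elements. By assumption, $m - u \ge C'j\log n$, where we may take $C'$ as large as we like.

Condition on $x$ and fix one of the at most $(n+1)^j$ sets $S$ within distance $j$ of $\supp x$. Almost surely the columns $A_S$ are independent. Projecting onto the orthogonal complement of their span turns the last step of the algorithm into $\ell_1$-minimization for the $j$-sparse vector $x_{S^c}$, with a Gaussian matrix that has at least $m-u-j$ rows. If this recovers $x_{S^c}$, then $x_S$ is determined as well. By \ref{g:l1} and a union bound over $S$, the failure probability is at most $2(n+1)^je^{-c(m-u-j)} \le 1/n$.
\end{proof}

\subsection{Optimality of the Rate}
\label{sec:lower}

Pseudorandom functions are a classical source of hard learning problems \cite{GGM}. We place their values in small coordinates of the signal, where a linear program that knows the key can compute them from the large coordinates.

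\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $f$ be computed by NAND circuits of depth at most $a\log_2\lambda$, with the key hardwired. Fix an integer $s > (2a+1)/\delta$ and let $m = \lambda^s$, $n = \lambda + 2m$ and $\theta = 1/(20m\lambda^a)$. For large $\lambda$, we can encode pairs $1 \le i,j \le 2m$ in $\lambda$ bits. For $v \in \{0,1\}^\lambda$, define $\xi(v) \in [0,1)^{2m}$ and a point $x(v)$ of the unit ball by
\[
  \xi_i(v) = \sum_{j=1}^{2m}2^{-j}f(v,i,j), \qquad x(v) = \frac{1}{2\sqrt\lambda}\big(v,\ \theta\xi(v)\big).
\]
Each key gives one distribution, the law of $x(v)$ for uniform $v$.

(i) Take one copy of the circuit for each $(i,j)$, with a common relaxed input $v' \in [0,1]^\lambda$. For a gate with inputs $t_1, t_2$ and output $t_3$, impose
\[
  \max(0,\, t_1+t_2-1) \le 1 - t_3 \le \min(t_1,t_2).
\]
Form $\xi'$ and $x'$ from the relaxed outputs as above. The possible $x'$ make up a polytope $P$ with a polyhedral lift of size $m^{O(1)}$, and $P$ contains every $x(v)$.

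The two bounds on $1-t_3$ agree at Boolean inputs and are $2$-Lipschitz in the maximum norm. Induction over the depth gives $|\xi_i' - \xi_i(v)| \le \lambda^a\|v'-v\|_\infty$. Thus for $x' \in P$, the two blocks of $z = x' - x(v) = (z_1,z_2)$ satisfy
\[
  \|z_2\|_1 \le 2m\theta\lambda^a\|z_1\| = \|z_1\|/10.
\]
Let $A_0$ be Gaussian with $m_0 = 16\lambda \le m^\delta$ rows. By \ref{g:sv}, with probability tending to one, its first $\lambda$ columns have smallest singular value at least $\sqrt{m_0}/2$, and all its columns have norm at most $2\sqrt{m_0}$. Then
\[
  \|A_0z\| \ge \left(\tfrac12 - \tfrac15\right)\sqrt{m_0}\,\|z_1\| \ge \tfrac14\sqrt{m_0}\,\|z\|.
\]
This gives uniqueness. It also gives stability, since least squares over $P$ has $\|A_0z\| \le 2\|e\|$.

(ii) Suppose that an algorithm has mean squared error below $m^{-1-\delta}$ for all keys, for infinitely many $\lambda$. Rescale the last $2m$ coordinates of its output and clip them to $[0,1]$. The resulting estimate satisfies
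\[
  \E\|\hat\xi - \xi(v)\|^2 \le 4\lambda\theta^{-2}m^{-1-\delta} = 1600\,\lambda^{2a+1}m^{1-\delta} = o(m).
\]
The algorithm reads only polynomially many digits. So with oracle access to $f$, we can simulate the experiment in polynomial time, up to negligible error, and accept with probability $\|\hat\xi - \xi(v)\|^2/(2m) \in [0,1]$. By pseudorandomness, the mean squared error is still $o(m)$ when $f$ is a uniformly random function.

In that case, with probability $1-o(1)$, the test input $v$ does not occur in training. Then $\xi(v)$ is uniform on the grid of mesh $4^{-m}$ in $[0,1)^{2m}$ and independent of $v$, $A$ and the training data. Add an independent uniform vector from $[0,4^{-m})^{2m}$ to obtain $\zeta$, which is uniform on the cube. This moves $Ax$ by at most $\|A\|_{op}\sqrt{2m}\,4^{-m}$, while the noise has standard deviation $2^{-m}$. Hence it changes the law of the algorithm's input, given $\zeta$, by $o(1)$ in total variation.

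We thus obtain an estimator of $\zeta$ from $m$ linear measurements and independent side information, with mean squared error $o(m)$. Fix the matrix and the side information, and let $\sigma^2$ be the mean squared error. Split $\zeta = (\zeta_1,\zeta_2)$ orthogonally into $m$ measured and $m$ unmeasured coordinates. Gaussians maximize the differential entropy $\mathsf h$ for a given variance, so
\[
  0 = \mathsf h(\zeta) = \mathsf h(\zeta_1) + \mathsf h(\zeta_2 \mid \zeta_1) \le \frac m2\log\frac{2\pi e}{12} + \frac m2\log\frac{2\pi e\sigma^2}{m}.
\]
Therefore $\sigma^2 \ge 12m/(2\pi e)^2$, a contradiction.
\end{proof}

\subsection{Technical Lemmas}
\label{sec:technical}

We use the following known facts, for a Gaussian matrix $\Xi \in \real^{a \times b}$ and a bounded set $T \subset \real^b$.

\begin{enumerate}[label=(G\arabic*)]
  \item \label{g:sv} Each of the bounds $\|\Xi\|_{op} \le \sqrt a + \sqrt b + s$ and, for $a \ge b$, $\sigma_{\min}(\Xi) \ge \sqrt a - \sqrt b - s$ fails with probability at most $e^{-s^2/2}$ \cite[Chapter 9]{FR}.
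  \item \label{g:dev} With probability at least $1 - 2e^{-s^2}$, we have $\sup_{y \in T}\big|\|\Xi y\| - \sqrt a\|y\|\big| \le C(w(T) + s\rad(T))$ \cite{LMPV}.
  \item \label{g:chevet} $\E\sup_{\|v\|=1}|h_T(\Xi^Tv) - w(T)| \le C\sqrt a\,\rad(T)$ \cite[Section 11.2]{V}.
  \item \label{g:hyper} Polynomials $f$ of degree at most $k$ satisfy $\|f\|_{L^4} \le 3^{k/2}\|f\|_{L^2}$ \cite[Chapters 9 and 11]{OD}.
  \item \label{g:l1} If $a \ge Ck\log(eb/k)$, then with probability at least $1 - 2e^{-ca}$, every $k$-sparse $y$ is the unique minimizer of $\|y'\|_1$ subject to $\Xi y' = \Xi y$ \cite[Chapter 9]{FR}.
\end{enumerate}

\begin{lemma}
  \label{lemma:radius}
  For compact $K = -K$, we have $\rad(K) \le \sqrt{\pi/2}\,w(K)$ and $\|h_K\|_{L^2} \le 2w(K)$.
\end{lemma}

\begin{proof}
For $x \in K$, $w(K) \ge \E|\ip{x,g}| = \sqrt{2/\pi}\|x\|$. The function $h_K$ is $\rad(K)$-Lipschitz, so its variance is at most $\rad(K)^2$ by the Gaussian Poincar\'e inequality.
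\end{proof}

The next lemma is a stable form of the classical $M^*$ bound.

\begin{lemma}
  \label{lemma:section}
  For compact convex $K = -K \subset \real^{2m}$ and Haar distributed $O \in O(2m)$, we have $\E\Delta(OK)^2 \le Cw(K)^2/m$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the row space of a Gaussian $\Xi \in \real^{m \times 2m}$. Then $\Delta(OK)$ has the same law as $\sup_{y \in K}(\|y\| - 4\|Py\|)$. If $\|\Xi\|_{op} \le 4\sqrt m$, then $4\|Py\| \ge \|\Xi y\|/\sqrt m$. By \ref{g:dev} and Lemma \ref{lemma:radius}, this event contributes at most $Cw(K)^2/m$. Its complement has probability at most $e^{-m}$ by \ref{g:sv} and contributes at most $e^{-m}\rad(K)^2$.
\end{proof}

\begin{lemma}
  \label{lemma:psi}
  We have $\|\Psi\|_{L^2} \le 1$. There is $\rho \ge e^{-CN^2}$ such that $\Psi/2 \pm E \in \Sigma$ for every polynomial $E$ of degree at most $4d$ with $\|E\|_{L^2} \le \rho$.
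\end{lemma}

\begin{proof}
Since $\|g_1\|_{L^{8d}}^2 \le 8d$, the function $1+\|g\|^2$ has $L^{4d}$ norm at most $1+16md$. This gives the first claim.

In the expansion of $(1+\|g\|^2)^{2d}$, every term is the square of a monomial of degree at most $2d$, and each such square has coefficient at least one. A monomial of degree at most $4d$ is a product $\phi\psi$ of two such monomials, and $\frac12\phi^2 + \frac12\psi^2 \pm \phi\psi$ is a square. Hence $\kappa(1+\|g\|^2)^{2d} \pm E \in \Sigma$ whenever $\kappa$ is at least the sum of the absolute coefficients of $E$.

For the monic Hermite polynomial of degree $k$, this sum counts the involutions of $k$ elements and is at most $k!$, while the $L^2$ norm is $\sqrt{k!}$. Expanding $E$ in the orthonormal Hermite basis therefore bounds its sum by $\sqrt{N(4d)!}\,\|E\|_{L^2}$. We can take $1/\rho = 2(1+16md)^{2d}\sqrt{N(4d)!}$, which is at most $e^{CN^2}$ because $m, d \le N$.
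\end{proof}

\end{document}
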